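# A randomized approximation scheme for the *a priori* traveling salesman problem with independent activation in planar and minor-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *a priori* traveling salesman problem, a master tour through a set of clients is fixed before it is known which of them need a visit. Each client is active independently with a given probability, the tour skips the inactive clients, and the aim is to minimize the expected length. Shmoys and Talwar gave a constant approximation algorithm for arbitrary metrics.

The deterministic problem has approximation schemes in planar graphs and, more generally, in graphs that exclude a fixed minor. We show that the *a priori* problem has one as well. For every fixed $h$ and $\varepsilon>0$, we give a randomized polynomial-time algorithm for undirected edge-weighted $K_h$-minor-free graphs whose master tour has expected objective value at most $1+\varepsilon$ times that of the best master tour. The clients may be any subset of the vertices, and their activation probabilities are arbitrary.

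## 1 Introduction

A delivery service whose clients change from day to day often keeps one visiting order and skips the clients who have placed no request. Such routes run on road networks, which are commonly modeled as planar graphs. There, the deterministic traveling salesman problem (TSP) can be approximated to any desired accuracy. We ask whether this survives uncertainty about the clients.

In the *a priori TSP* with *independent activation*, we are given a set $N$ of clients in a metric space and a probability $p_u$ for each $u\in N$. The active set $A$ contains each $u$ independently with probability $p_u$. For a tour $\tau$ of $N$, let $\tau_A$ be its shortcut to $A$. We seek a tour that minimizes the expected length of $\tau_A$. The problem goes back to Jaillet [1]; see also Bertsimas, Jaillet, and Odoni [2].

Shmoys and Talwar [3] gave a randomized 4-approximation and a deterministic 8-approximation algorithm, and Garg, Gupta, Leonardi, and Sankowski [4] independently obtained a constant guarantee. Van Zuylen [5] improved the deterministic bound to 6.5. Blauth, Neuwohner, Puhlmann, and Vygen [6] reached 3.1 with randomization and 5.9 without. These algorithms route a sample of the clients and attach every other client to its nearest sampled one. We know of no better published guarantee for planar graphs. The asymmetric problem is studied in [7].

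For the deterministic TSP, approximation schemes are known in planar graphs [8] and minor-free graphs [9], also when only a subset of the vertices must be visited [10, 11]. We extend this to independent activation. For fixed $h$ and $\varepsilon$, we give a randomized polynomial-time $(1+\varepsilon)$-approximation algorithm for the *a priori* TSP in the shortest-path metric of any $K_h$-minor-free graph. The guarantee holds in expectation and is relative to the best master tour.

The usual methods do not apply directly. A master tour may use a very large network, most of it with tiny probability, so it need not lie in a light spanner. Contracting an edge can change the optimum by far more than the edge's length, since the order cannot be repaired separately for each active set. Le's recent embedding into logarithmic treewidth [12] yields schemes for problems that can be solved in time singly exponential in the treewidth, but we know of no such algorithm for the *a priori* TSP.

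Our algorithm starts with the sample of Shmoys and Talwar, drawn at a low rate. The sample cuts a near-optimal tour into pieces, each of which has a single length scale. We then process the scales from small to large. At a typical scale, the sample looks like long, isolated, nearly straight *tubes*, together with *cities* that are cheap to connect. Each city is solved separately. Each tube is solved twice, once for each parity of the traffic through it, and the choice is left to larger scales. A potential argument prevents errors from accumulating along a tube that persists for many scales. Within one scale, we merge unlikely clients into packets and use dynamic programming.

We rely on two published structure theorems, of Bourneuf and Pilipczuk [13] and of Demaine, Hajiaghayi, and Kawarabayashi [14]. Random shifting comes from Baker [15] and Arora [16]. Distance bands, and dynamic programs that count partial routes, are familiar from vehicle routing [17]. The principle that a short curve is flat at most scales goes back to Jones [18]; we prove the version we need.

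## 2 The approximation scheme

### 2.1 Preliminaries

Let $G$ be a connected $K_h$-minor-free graph with positive rational edge lengths, where $h\ge4$. Let $N$ be a set of $n$ vertices, with $0<p_u\le 1$. We view edges as intervals and subdivide them when necessary, which creates no $K_h$ minor. Distances are denoted by $c$. The *mass* of a set of clients is the sum of their probabilities. The objective value of a tour is

$$E_A[c(\tau_A)]=\sum_{u\ne v}c(u,v)\,p_up_v\prod_{x\text{ after }u\text{ and before }v}(1-p_x).\tag{1}$$

Let $\tau^*$ be an optimal tour and $OPT$ its value.

We assume that $1/\varepsilon$ is a sufficiently large integer and prove a guarantee of $1+O(\varepsilon)$. The notation $O(\cdot)$ hides only absolute constants. A quantity is *bounded* if it is at most a function of $h$ and the other fixed parameters.

A *link* $(a;u_1,\dots,u_i;b)$ has two points $a,b$ as its *ends* and serves the clients $u_1,\dots,u_i$. Its *cost* is the expected length of the walk from $a$ through its active clients, in order, to $b$. Its *span* is $c(a,b)$. Its *diameter* is that of the set formed by its ends and clients. A link without clients is *plain*. A *plan* is a multigraph of links that serves no client twice. The triangle inequality gives two facts.

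**Fact 1** *The cost of a link is at least its span, and rises by at most $d$ if an end is moved a distance $d$. Deleting a client or lowering its probability does not raise the cost of a link or of a tour.*

**Fact 2** *A connected Eulerian plan that serves all clients yields, by an Euler tour, a master tour of no greater cost.*

We store solved subproblems as *jobs*. A job has ends $a,b$, span $c(a,b)$, and two *modes*. These are connected plans that contain $a$ and $b$ and serve the same clients. In mode 0 all degrees are even, and in mode 1 exactly $a$ and $b$ are odd. A *point job* has $a=b$ and only mode 0, which may be empty.

An *arrangement* is a multigraph of links and jobs, with a mode chosen for each job. A job counts as an edge for connectivity in both modes, but contributes to degrees only in mode 1. Its cost is that of the chosen mode. Expanding the jobs of a connected arrangement gives a connected plan with the same cost and the same odd vertices.

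Suppose that the vertices of $G$ are partitioned into linearly ordered *clusters*. Cluster $Y$ is *weakly $r$-reachable* from cluster $X$ if some path of length at most $r$ from $X$ to $Y$ avoids all clusters smaller than $Y$.

**Fact 3** ([13, Theorem 1.7]) *Given $\gamma>0$, one can compute in polynomial time an ordered partition of $G$ into clusters, each inducing a subgraph of diameter at most $\gamma$, such that for every $r>\gamma$ at most $f(h,r/\gamma)$ clusters are weakly $r$-reachable from any cluster. Here $f$ is an explicit function.*

**Fact 4** ([14]) *For fixed $h$ and $\kappa$, the vertices of a $K_h$-minor-free graph can be partitioned in polynomial time into $\kappa$ classes such that deleting any one class leaves bounded treewidth.*

Given $\gamma$ and $r$, the *labels* of a vertex are the clusters weakly $r$-reachable from its own cluster. Put $q=f(h,3r/\gamma)$. The *cluster graph* is obtained by contracting the clusters, so it is $K_h$-minor-free.

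**Lemma 5** *Let $P$ be a shortest $x$–$y$ path of length at most $r$, and let $Y$ be the smallest cluster that meets $P$. Then $Y$ is a label of every vertex of $P$, and $c(x,Y)+c(Y,y)\le c(x,y)$. The clusters of $x$ and $y$ are joined in the cluster graph by a path of at most $2^q$ clusters, all meeting $P$.*

*Proof.* Only the last claim needs an argument. Take $Y$, and recurse on the parts of $P$ before the first visit to $Y$ and after the last one. The clusters taken along a branch of the recursion are distinct, and all are labels of every vertex of its final subpath. Hence the depth is at most $q$. ∎

### 2.2 Special Case: A Single Scale

Fix $L\ge2$. A *single-scale instance* consists of a finite set $V$ of points, called its vertices, a nonempty set $R\subseteq V$ of *terminals*, jobs with ends in $V$, and further clients of total mass $\mu$. In a suitable unit of length, we require the following.

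- Every vertex and every one of these clients is within distance $L$ of a terminal.
- Every job has span at most 2.
- Each job with distinct ends comes with a shortest path between them, and every set of diameter at most 1 meets at most 50 of these paths.

The *size* $s$ of the instance is $\mu$ plus the number of vertices and jobs. A *solution* is an arrangement on $V$ that contains all the jobs, serves all the clients, has a terminal in every component, and has odd degrees only at terminals. It is *short* if its links have diameter at most $L$.

We may assume that a solution has at most $2|V|$ plain links. Indeed, we can fix a spanning forest and delete cycles of plain links outside it.

**Proposition 6** *For fixed $h$, $L$ and $0<\delta\le1$, there are randomized polynomial-time algorithms for the following tasks.*

*(a) Find a solution whose expected cost exceeds that of any short solution by at most $\delta s$.*

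*(b) If $s\le L$, then given a set $U\subseteq R$ of even size, find a connected solution with odd set $U$ whose expected cost exceeds that of any short such solution by at most $\delta\mu$.*

In (b) there is no error for the jobs, which will be essential later.

We first reduce the number of clients. Suppose that they are partitioned into *packets*. From each packet $P$, of mass $\mu(P)$, independently choose a *representative*, taking $u$ with probability $p_u/\mu(P)$. The *merged instance* keeps only the representatives, and gives the representative of $P$ probability $\mu(P)$.

**Lemma 7** *One can compute a partition into at most $Qs$ packets of mass at most 1, with $Q$ bounded, such that:*

*(i) Deleting the other clients from a fixed short solution gives a short solution of the merged instance whose expected cost is larger by at most $\delta\mu$.*

*(ii) Take any solution of the merged instance with links of diameter at most $2L$. Replacing each representative by its packet raises the cost by at most a quantity that depends only on the representatives and has expectation at most $\delta\mu$.*

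*Proof.* Use labels with $\gamma=\delta/20$ and $r=2L$, and put $\eta=\delta/(20Lq)$. Give each point of $V$ weight 1 and each client $u$ weight $p_u$. A cluster is *heavy* if the points that have it as a label weigh at least $\eta$ in total, and *light* otherwise. There are at most $qs/\eta$ heavy clusters, and points of $V$ have only heavy labels.

The *type* of a client $u$ lists its heavy labels $Y$ and the numbers $\lceil c(u,Y)/\gamma\rceil$. Lemma 5, applied to a path to a terminal, shows that $u$ has a heavy label within distance $L$. Thus clients of the same type are within $3L$ of each other.

If $Y$ is the largest heavy label of $u$, then its other heavy labels are weakly $3r$-reachable from $Y$, through the cluster of $u$. So there are at most $(qs/\eta)(r/\gamma+4)^q$ types.

Make each client with $p_u>\eta/2$ a packet by itself. Divide the other clients of each type into packets of mass at most $\eta$, all but one of mass at least $\eta/2$. This gives the claimed number of packets.

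For (i), singleton packets are unchanged. For any other packet $P$, a client $u\in P$ is both chosen and active in the merged instance with probability $p_u$. Couple this outcome with $A$ so that it occurs whenever $A\cap P=\{u\}$. Then the probability that $P$ has an active representative outside $A$ is at most $\mu(P)^2\le\eta\mu(P)$. Each additional client lengthens a short link by at most $2L$, so the loss is at most $2L\eta\mu$.

For (ii), fix $A$ and compare each expanded link with the walk through the representatives of the packets that meet $A$. By Fact 1, the expected length of that walk is at most the merged cost of the link. There are three kinds of steps.

- Steps within a packet have length at most $3L$. Their expected number is at most $\eta\mu$.
- A step that involves a representative, and whose two points share no light label, grows by at most $3\gamma$. This is because the cluster $Y$ of Lemma 5 is heavy, so the types record the distances to it. The expected number of these steps is at most $2\mu$.
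- A step between representatives that share a light label grows by at most $6L$. The expected number of these steps is at most $\sum\mu(P)\mu(P')$, summed over ordered pairs of distinct packets whose representatives share a light label.

Over the choice of representatives, the last sum has expectation at most $\sum_u p_u\,q\eta$. The total is at most $(3L\eta+6\gamma+6Lq\eta)\mu\le\delta\mu$. ∎

**Lemma 8** *Let $M$ be the total number of vertices, jobs and clients of a single-scale instance. For fixed $h$, $L$ and $\delta$, one can find in randomized polynomial time a solution with links of diameter at most $2L$ whose expected cost exceeds that of any short solution by at most $\delta M$.*

*Proof.* Add an empty point job at each vertex, so that covering the jobs also covers $V$. Let $g$ be a large integer, and fix a short solution. It has $O(M)$ edges.

*Groups.* While a link has more than $g$ clients, move its first $g$ clients to a loop at its first end. Decompose the links and mode-1 jobs into cycles and paths between terminals. Cut each cycle or path with more than $2g$ edges into paths of $g$ to $2g$ edges, and join both ends of each new path to their nearest terminals. These changes cost $O(LM/g)$. Call the resulting cycles and paths, and the mode-0 jobs, *units*. A unit has $O(g)$ vertices and is odd only at terminals.

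Take a spanning forest of the incidence graph of units and vertices, rooted at terminals. Repeatedly find a lowest node whose subtree contains at least $g$ units. If the node is a unit, remove its subtree, which has $O(g^2)$ units. If it is a vertex, remove child subtrees containing between $g$ and $2g$ units in total. The removed units form a connected arrangement, which we join to a terminal by a doubled plain link. This again costs $O(LM/g)$ in total.

The removed sets and the remainders of the trees are the *groups*. Each group is connected, contains a terminal, is odd only at terminals, and has $O(g^4)$ edges and clients.

*Tokens.* Create a token for each client and each job end (one for a point job), and $O(M)$ optional spare tokens at each vertex. In each group, use a private spare token for each vertex. Join each job token to the spare token at the same place by zero-length links, one in mode 1 and two in mode 0. The groups now use disjoint sets of $O(g^4)$ tokens each, and $O(M)$ links in total.

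*Hubs.* Use labels with $\gamma=1/g$ and $r=L$. The *region* of a cluster $Y$ is the set of clusters having $Y$ as a label. The region of a job with distinct ends is the set of clusters meeting its path. Each cluster lies in at most $q+50$ regions.

Delete a random class of Fact 4 from the cluster graph. A *hub* is a region together with one connected component of what remains of it. The hubs of a token are those that contain its cluster. Take a bounded-width tree decomposition of the remaining cluster graph, and replace each cluster by its hubs. Bags still have bounded size, each hub occupies a subtree, and the hubs of any token lie in a common bag.

For tokens $x,y$, let $\hat c(x,y)$ be the minimum of $c(x,Y)+\gamma+c(Y,y)$, with both distances rounded up to multiples of $\gamma$, over their common hubs that come from clusters $Y$. The minimum over the empty set is infinite. Always $\hat c\ge c$. By Lemma 5, if $c(x,y)\le L$ then $\hat c(x,y)\le c(x,y)+3\gamma$, except with probability $2^q/\kappa$. Except with the same probability, the two ends of a job share a hub from that job's region, which we call its *own hub*.

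*The problem we solve.* A *pattern* is a connected arrangement on at most as many tokens as our bound for a group. It must contain a token at a terminal, be odd only at terminals, and contain both tokens of a job or neither. Any two tokens on one of its links must be within $\hat c$-distance $2L$. We evaluate links using $\hat c$, with probabilities rounded up to multiples of $\gamma$. This never underestimates the cost.

Every job and client must either lie in one of a family of disjoint patterns, or be served *directly*, by links to the nearest terminals, at its true cost. A job with distinct ends and no own hub must be served directly. Every such choice gives a solution with links of diameter at most $2L$.

Choose $\kappa$ so large that, for each group, all the needed distances and own hubs survive with probability at least $1-1/g$. Surviving groups are patterns, and their total rounding error is $O(L\gamma M)$. Serving the other groups directly adds at most $2L$ per job or client. So the expected optimum of this problem exceeds the cost of our short solution by $O(LM/g)$, which is at most $\delta M$ for large $g$.

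*The dynamic program.* Make the decomposition binary, with a leaf for each token whose bag contains that token's hubs. At a node, a *fragment* is the part of an unfinished pattern that lies below the node. Its *signature* records:

- the kind of each token, its rounded probability or mode, and whether it is at a terminal;
- the $\hat c$-distances between its tokens;
- the hubs of each token that lie in the bag, with the rounded distances to them;
- for each token of a job with distinct ends, its partner in the fragment, or else its own hub, which must lie in the bag.

The number of signatures is bounded. A hub shared by a token below the node and a token elsewhere lies in the bag. Hence the signatures of fragments from two children determine the signature of their union. A signature also determines the cheapest pattern on its tokens, apart from job costs.

Job costs are paid at the leaf of one token of each job. Direct service of a job is a third mode, whose only pattern consists of that job's tokens. At its leaf, a client may be served directly and a spare token may be discarded.

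For each vector giving the number of fragments of each signature, we store the least cost paid so far. A transition chooses how many pairs of each two signatures to unite, and how many fragments of each signature to finish. There are polynomially many vectors and transitions. The zero vector at the root gives the optimum. ∎

*Proof of Proposition 6.* Form the merged instance, for which $M\le(Q+1)s$. For (a), apply Lemma 8 with accuracy $\delta/(Q+1)$. For (b), $M$ is bounded, so we enumerate all short connected solutions with odd set $U$ and at most $2|V|$ plain links. If there are none, we take any connected solution with odd set $U$. Finally, expand the packets, apply Lemma 7, and rescale $\delta$. ∎

### 2.3 Special Case: $p_1=1$

We now allow all scales, but assume that client 1 is always active and that $n\ge2$.

**Anchors.** Draw independent samples $S_1$ and $S_2$, each containing every $u$ independently with probability $\varepsilon p_u$. The points of $S=S_1\cup S_2\cup\{1\}$ are the *anchors*. Let $MST(S)$ be the length of a minimum spanning tree on them, and put

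$$\rho_u=c(u,S),\qquad \Lambda=MST(S)+\sum_u p_u\rho_u .$$

In the analysis, a client that a plan does not serve is called *loose*. It is charged $2p_u\rho_u$, the cost of a loop at its nearest anchor. The *value* of a plan or arrangement is its cost plus these charges.

**Lemma 9** *We have $E[\Lambda]\le 2OPT/\varepsilon$. Moreover, there is a connected Eulerian plan with vertex set $S$, at most $2n$ links, and expected value at most $(1+O(\varepsilon))OPT$, in which each link $e$ has a number $\ell(e)$, at least its cost, such that:*

*(i) $C=\sum_e\ell(e)$ satisfies $C\le2\Lambda$ and $E[C]\le2OPT$;*

*(ii) if $u$ is on a link $e$ with first end $a$, then $\varepsilon^3\ell(e)\le\rho_u\le c(a,u)\le\ell(e)/\varepsilon$.*

*Proof.* The first claim is the argument of [3]. By Fact 1, $E[MST(S)]\le OPT$. For $u\neq1$, the distance $d_u$ from $u$ to $(S_1\cup\{1\})\setminus\{u\}$ is independent of the event $u\in S_1$. The sum of these distances over $S_1\setminus\{1\}$ is at most the length of $\tau^*$ shortcut to $S_1\cup\{1\}$. Hence $\sum_{u\ne1}\varepsilon p_uE[d_u]\le OPT$. Since $\rho_u\le d_u$, the claim follows.

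Cut $\tau^*$ at the anchors, leave the anchors themselves loose at no charge, and let $\ell(e)$ be the cost of each resulting link. Then $C=E_A[c(\tau^*_{A\cup S})]$. The probability that $u\in A\cup S$ lies between $p_u$ and $(1+2\varepsilon)p_u$, so (1) gives $E[C]\le(1+2\varepsilon)^2OPT$.

If $C>2\Lambda$, use instead the doubled minimum spanning tree, with all clients loose and with $\ell$ equal to length. Its value is $2\Lambda$. Otherwise, we make three kinds of clients loose.

First, take all clients on links of mass greater than $\varepsilon^{-2}$. This happens to $u$ only if, on one side of $u$ in $\tau^*$, a stretch of mass at least $(\varepsilon^{-2}-1)/2$ misses $S_2$. That event has probability at most $\varepsilon^2$ and is independent of $d_u$. The expected charge is $O(\varepsilon)OPT$.

Second, on a link of cost $\ell$ from $a$ to $b$, take the clients with $c(a,u)>\ell/\varepsilon$. Let $F$ be the event that one of them is active. By Markov's inequality, $\Pr[F]\le\varepsilon$. If such a client $u$ is active, the walk has length at least $2c(a,u)-\ell$, and $u$ is the only active one with probability at least $(1-\varepsilon)p_u$. The walk through the other clients is independent of $F$ and has expected length at most $\ell$. So deleting these clients saves at least

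$$(1-\varepsilon)\sum_u 2p_uc(a,u)-2\varepsilon\ell .$$

The saving is at most $\ell$, so their charge exceeds it by at most $O(\varepsilon\ell)$.

Third, take the remaining clients with $\rho_u<\varepsilon^3\ell$. Their charge is at most $2\varepsilon\ell$ per link. ∎

We now fix $S$. It suffices to find a plan whose expected cost exceeds the value of this one by $O(\varepsilon C+\varepsilon^2\Lambda)$.

**Trees.** Put $k=\varepsilon^{-6}$ and $t_i=\varepsilon^{6k+2-3i}\Lambda/n$. We construct trees $T_0,T_1,\dots$ for as long as $t_i\le\Lambda$. They are abstract trees whose edges are drawn along paths of $G$, possibly with overlaps. The tree $T_0$ is the minimum spanning tree on $S$.

At step $i$, write $w=t_i$ and $\lambda=w/\varepsilon^2$. Root $T_i$. Let $T_i'$ consist of the root and all points that have a descendant at tree distance at least $w/4$. Divide $T_i'$ at its leaves and branch points into *bare paths*, and orient each from left to right. On each bare path, place *marks* at both ends and at tree distances $\lambda,2\lambda,\dots$ from the left end. A mark $x$ is *good* if the following hold, and *bad* otherwise.

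1. It is more than $20\lambda$ along the tree from both ends of its bare path. We write $I_x$ for the arc of length $40\lambda$ centered at $x$.
2. The ends of $I_x$ are at distance at least $40\lambda-w$ in $G$.
3. Every point of $T_i'$ outside $I_x$ is at distance at least $5\lambda$ from $x$ in $G$.

**Lemma 10** *The trees can be computed in polynomial time so that the decrease in length $\Delta_i=|T_i|-|T_{i+1}|$ is nonnegative, $T_i'$ has $O(1+\Delta_i/t_i)$ bad marks, and every point of $T_0,\dots,T_i$ is within $t_i/2$ of $T_i'$.*

*Proof.* Below each leaf of $T_i'$ other than the root, a path of length $w/4$ was discarded, and these paths are disjoint. So there are $O(1+(|T_i|-|T_i'|)/w)$ bare paths. Each has $O(1)$ marks that violate condition 1.

Among the other marks that violate condition 2, choose a constant fraction with disjoint arcs $I_x$. Replace each chosen arc by a shortest path between its ends. Each replacement saves at least $w$, and we obtain one candidate for $T_{i+1}$.

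Among the marks that satisfy condition 1 and violate condition 3, again choose a constant fraction with disjoint arcs. For each, fix a point $y_x\notin I_x$ within $5\lambda$ of $x$. The graph that joins $x$ to $x'$ when $y_x\in I_{x'}$ has out-degree at most one, so it is 3-colorable. For each $x$ in a largest color class in turn, add a shortest path from $x$ to $y_x$, and delete the interior of the half of $I_x$ that lies on the resulting cycle. No other exchange touches $I_x$ or deletes $y_x$, so each exchange is valid. Each saves at least $15\lambda$, and we obtain a second candidate.

Let $T_{i+1}$ be the shorter candidate. The bound on bad marks follows. Inductively, all points of earlier trees are within $w/4$ of $T_i$. They are therefore within $w/2$ of $T_i'$, and within $w/2+20\lambda\le t_{i+1}/4$ of $T_{i+1}$. Finally, $|T_i|\le\Lambda$ and $\Lambda/t_0$ is polynomial, so there are polynomially many marks. ∎

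**Levels and bands.** Choose $\sigma$ uniformly from $\{0,\dots,k-1\}$. *Level* $j$ is step $\sigma+jk$. Put

$$w_j=t_{\sigma+jk},\qquad\lambda_j=w_j/\varepsilon^2,\qquad\beta_0=n,\qquad\beta_j=1+\Delta_{\sigma+jk}/w_j\quad(j\ge1).$$

Let $m$ be the last level with $\lambda_m\le\varepsilon^2\Lambda$. Since $\lambda_1\le\varepsilon^2\Lambda/n$, we have $m\ge1$.

The *band* of a number $x$ is the least $j\in\{1,\dots,m\}$ with $x\le\varepsilon^2w_j$, or $m+1$ if there is none. The band of a link of Lemma 9 is that of $\ell(e)$. Clients with $\rho_u>2\Lambda/\varepsilon$ are called *remote*; they are loose by Lemma 9. The band of any other client is that of $\rho_u$. Let $\mu_j$ be the mass of band $j$.

Make a client loose if its band differs from that of its link. By Lemma 9(ii), this has probability at most $2/k$, so the expected charge is at most $4\Lambda/k$. Most of our other losses will be charged to

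$$\Gamma=\sum_e\lambda_{\mathrm{band}(e)-1}+\sum_{j=1}^{m+1}\lambda_{j-1}\mu_j+\sum_{j=0}^m\lambda_j\beta_j .$$

**Lemma 11** $E[\Gamma]=O(\varepsilon^2\Lambda)$.

*Proof.* Each step is a level with probability $1/k$. Hence, for every $x\ge0$,

$$E[\lambda_{\mathrm{band}(x)-1}]\le\frac{\varepsilon^2\Lambda}{n}+\frac1k\sum_{i:\,\varepsilon^2t_i<x}\frac{t_i}{\varepsilon^2}\le\frac{\varepsilon^2\Lambda}{n}+2\varepsilon^2x .$$

This bounds the first two sums. The third has expectation at most $3\varepsilon^2\Lambda+\sum_i\Delta_i/(k\varepsilon^2)$, and $\sum_i\Delta_i\le\Lambda$. ∎

**The algorithm.** After level $j$, the algorithm holds jobs that serve exactly the remote clients and the clients of bands at most $j$. Let $V_j$ be the set of their ends. We maintain two properties.

- There are $O(\beta_j)$ point jobs. The other jobs have spans between $\lambda_j/2$ and $2\lambda_j$, and any set of diameter at most $\lambda_j$ meets at most 50 of their shortest paths.
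- The points of $V_j$ lie on the trees constructed up to this level, and every anchor is within $3\lambda_j$ of $V_j$.

At level 0 there is a point job at each anchor. It consists of a loop for each remote client nearest to that anchor.

Consider a level $1\le j\le m$. Write $w=w_j$, $\lambda=\lambda_j$ and $T=T'_{\sigma+jk}$, and call the jobs of level $j-1$ *old*. Note that $\lambda_{j-1}=\varepsilon^{3k-2}w$. The *projection* of a point of $V_{j-1}$ is a nearest point of $T$, which is within $w/2$ of it. A point of $T$ is its own projection.

For a good mark $x$, measure *positions* on $I_x$ from $-20\lambda$ to $20\lambda$. Let $\phi_x(v)$ be the distance from the left end of $I_x$ to $v$, minus $20\lambda$. This function is 1-Lipschitz. By condition 2, it differs from position by at most $w$ on $I_x$. So if $u$ and $v$ project into $I_x$, then $\phi_x(v)$ is within $2w$ of the position of the projection of $v$, and

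$$c(u,v)\le|\phi_x(u)-\phi_x(v)|+5w.\tag{2}$$

By condition 3, every point of $V_{j-1}$ within $4\lambda$ of $x$ projects into $I_x$.

Delete the good marks from $T$. A component that is an arc between consecutive good marks is a *tube*. Merge the other components, transitively, whenever two are within $2w$ in $G$, and call the results *cities*. Tubes and cities are the *cells*.

Say that a point is *near* a good mark $x$ if its projection is within tree distance $\lambda/4$ of $x$. Let $\nu_x(\theta)$ count the old jobs whose ends $a,b$ are both near $x$ and satisfy $\phi_x(a)<\theta\le\phi_x(b)$. We call $a$ the left end and $b$ the right end.

We draw a threshold $\theta_x\in[-\lambda/10,\lambda/10]$ as follows. If $\nu_x\le1$ on at least half of this interval, draw $\theta_x$ uniformly from the part where $\nu_x\le1$. Otherwise call $x$ *crowded*, and draw $\theta_x$ uniformly from the whole interval. In both cases the density is at most $10/\lambda$.

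A point $v\in V_{j-1}$ near $x$ is assigned to the cell on the left of $x$ if $\phi_x(v)<\theta_x$, and to the cell on the right otherwise. Every other point of $V_{j-1}$ is assigned to the cell of its projection.

**Lemma 12** *Let $X\subseteq V_{j-1}$ have diameter at most $w$. Either all points of $X$ are near one good mark, or they are assigned to the same cell for every choice of thresholds.*

*Proof.* If no projection is within tree distance $\lambda$ of a good mark, then all lie in cities. They are within $2w$ of each other, and so lie in the same city. Otherwise they all lie in one arc $I_x$, within tree distance $5w$ of each other. If one is within $\lambda/5$ of a good mark, then all points of $X$ are near that mark. If none is, they lie in one component, and no threshold can assign them elsewhere. ∎

Each good mark $x$ receives a *port*. If $\nu_x(\theta_x)=1$, the port is the right end of the one job counted. Otherwise it is the point of $I_x$ whose position is $\theta_x$ rounded down to a multiple of $w$. In both cases, its $\phi_x$-value is within $2w$ of $\theta_x$.

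An old job belongs to the cell of its ends, or to the cell of its left end if they are separated. The *home* of a client of band $j$ is its nearest point of $V_{j-1}$, and the client belongs to the cell of its home. A cell is *empty* if no point of $V_{j-1}$ is assigned to it.

Each nonempty cell $K$ defines an instance with its jobs and clients. Its terminals are the ports on its boundary and, for a city, its bad marks. Its vertices are its terminals, the points assigned to it, and the ends of its jobs. Every vertex is within $2\lambda$ of a terminal. By Lemma 10, the cities have $O(\beta_j)$ terminals in total. The terminals of each city have a spanning tree whose edges have length $O(\lambda)$.

In the unit $\lambda_{j-1}$, these are single-scale instances with the bounded parameter $L=\lambda/(\varepsilon^2\lambda_{j-1})$. A tube is *small* if its size $s(K)$ is at most $L$, and *large* otherwise. We apply Proposition 6 with $\delta=\varepsilon^2$.

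- For a small tube, use (b) for both parities. The two results are the modes of a new job between its ports.
- For a large tube, use (a). Add one or two plain links between the ports to obtain each mode of a new job.
- For a city, use (a). Add one or two copies of each edge of the spanning tree on its terminals, so that the result is connected and Eulerian. It becomes a point job at one terminal, and the other terminals become empty point jobs.

The two properties persist. The new job of a tube has span between $0.8\lambda-O(w)$ and $1.2\lambda+O(w)$, and its shortest path stays within $1.5\lambda$ of the tube's left mark. If several of these paths meet a set of diameter $\lambda$, their marks are within $4\lambda$ of each other, so by condition 3 there are at most 41 of them. Also, every point of $V_{j-1}$ is within $2\lambda$ of $V_j$.

After level $m$, form one last instance from the jobs and the clients of band $m+1$, with any point of $V_m$ as the only terminal. Its diameter is $O(\Lambda/\varepsilon)$, it has $O(1+\Lambda/w_m)$ jobs, and its mass is at most $\Lambda/(\varepsilon^2w_m)$. Since $\Lambda/w_m$ is bounded, Proposition 6(b) applies in the unit $\lambda_m$, with $U=\emptyset$ and a bounded $L$. We output the tour given by Fact 2. The total running time is polynomial.

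**Analysis.** We maintain a *reference*, which the algorithm does not know. After level $j$, it is a connected Eulerian arrangement on $V_j$ that consists of:

- the current jobs;
- the links of bands greater than $j$, whose ends have been moved by $O(\lambda_j)$;
- $O(\beta_j)$ extra plain links of length $O(\lambda_j)$, which we assign to band $j+1$, with $\ell=0$.

Loose clients of later bands keep their charges. At level 0 the reference is the plan of Lemma 9, as modified above, together with the initial jobs. At level $j$ we first make five repairs.

*Repair 1.* Serve each loose client of band $j$ by a loop at its home. The value rises by $O(\lambda_{j-1}\mu_j)$.

*Repair 2.* The *footprint* of a link $e$ of band $j$ consists of its ends and the homes of its clients. By Lemma 9(ii), its diameter is $d_e=O(\ell(e)/\varepsilon+\lambda_{j-1})\le w$. By Lemma 12, it meets two cells with probability at most $10d_e/\lambda\le10\varepsilon^2$. If it does, move the clients of $e$ to loops at their homes. If its ends are separated, also split $e$ at the port between them, which costs $O(w)$ by (2). The expected loss is

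$$O\Big(\varepsilon\ell(e)+\lambda_{j-1}+\varepsilon^2\sum_{u\in e}p_u(\rho_u+\lambda_{j-1})\Big).$$

*Repair 3.* If the ends of an old job are separated, the left cell has its own copy of the right end $b$. In both cells, join $b$ to the port, by one plain link if the job is in mode 1 and by two if it is in mode 0. This is free when $\nu_x(\theta_x)=1$, and otherwise costs $O(w)$ per job. Let $H_j$ be the total cost.

*Repair 4.* Let $n_j$ be the number of links of later bands. Move each of their ends to a nearest terminal of its cell, and add to that cell a plain link from the old end to the new one. This costs $O(\lambda n_j)$.

The reference is still connected and Eulerian. It now consists of the later links and one part $\Sigma^K$ for each nonempty cell $K$. We regard the nonterminal vertices of different cells as distinct, so these pieces meet only at terminals. If the entire reference avoids the terminals, join it to one by a doubled link, at cost $O(\lambda)$. Each $\Sigma^K$ is then a short solution of the instance of $K$.

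*Repair 5.* If $K$ is a nonempty tube and $\Sigma^K$ does not connect its ports, join them by a doubled plain link.

To count these tubes, form a graph on the ports whose edges are the tubes that already connect their ports. Its components are paths. A repaired tube contains a point of $V_{j-1}$ connected to one of its ports, and we charge it to the path containing that port. Each path is charged at most twice. Since the reference is connected, a charged path contains an end of a later link or borders a city, unless it is the only charged path. Repair 5 therefore costs $O(\lambda(n_j+\beta_j))$.

Now replace the part in each tube by the new job, in the mode of the same parity. Replace the part in each city by its point jobs and one or two copies of each edge of its spanning tree, chosen to reproduce the parities at the terminals. These copies are the extra links. This gives the next reference.

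Put

$$W_j=\lambda_{j-1}\sum_{K\text{ a large tube or a city}}s(K).$$

A large tube has $\lambda<\varepsilon^2\lambda_{j-1}s(K)$. So by Proposition 6, the replacement loses $O(\lambda_{j-1}\mu_j+\lambda\beta_j+\varepsilon^2W_j)$ in expectation. In the last instance, Repair 1 and Proposition 6(b) lose $O(\lambda_m\mu_{m+1})$. Since $\sum_j\lambda_jn_j\le2\Gamma$, Lemma 11 bounds the total expected loss by

$$O\Big(\varepsilon C+\varepsilon^2\Lambda+E\sum_j\big(H_j+\varepsilon^2W_j\big)\Big).\tag{3}$$

It remains to show that the last sum does not grow with the number of levels. Let $d(K)$ be the total span of the jobs and links of the repaired part $\Sigma^K$, minus the distance between the ports if $K$ is a tube. Repair 5 ensures that $d(K)\ge0$. Let $D_j=\sum_Kd(K)$.

**Lemma 13** *Given the outcome of the earlier levels, $E[H_j]=O(\varepsilon^2)E[D_j]$. Moreover,*

$$W_j=O\big(D_j+\lambda_{j-1}(\mu_j+\beta_{j-1})+\lambda_j\beta_j\big).$$

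*Proof.* Only crowded marks contribute to $H_j$. For such a mark, let

$$Z_x=\int_{-\lambda/10}^{\lambda/10}(\nu_x(\theta)-1)_+\,d\theta\ \ge\ \lambda/10 .$$

Its expected contribution is $O(wZ_x/\lambda)=O(\varepsilon^2Z_x)$. We show that $\sum_xZ_x\le4D_j$ for every choice of thresholds.

For a nonempty cell $K$ bordering $x$, let $\nu^K$ count only those jobs of $\nu_x$ that belong to $K$. If $K$ is a tube, let $B_K$ be the interval between the $\phi_x$-values of its ports. Since $\Sigma^K$ connects the ports, each value in $B_K$ is crossed by one of its edges. By (2) and the Lipschitz property,

$$d(K)\ge\int(\nu^K-\mathbb 1_{B_K})_+\,d\theta-5w .$$

If $K$ is a city, put $B_K=\emptyset$. Then the jobs counted by $\nu^K$ contribute at least the same integral to $d(K)$.

The intervals on the two sides of $x$ have disjoint interiors, so these integrals sum to at least $Z_x$. Also $10w\le Z_x/2$. Each tube borders two marks, and each job is counted at no more than one mark. Hence $\sum_xZ_x\le4D_j$.

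For the second claim, $s(K)$ is at most the mass of $K$, plus its number of terminals, plus three times the number of old jobs with an end assigned to $K$. Such a job belongs to $K$ or to a neighboring cell, and is counted for at most two cells. There are $O(\beta_{j-1})$ old point jobs. Every other old job has span at least $\lambda_{j-1}/2$. The jobs of a cell $K'$ have total span at most $d(K')+2\lambda$. So if there are $N_j$ large tubes,

$$W_j=O\big(D_j+\lambda_{j-1}(\mu_j+\beta_{j-1})+\lambda(\beta_j+N_j)\big).$$

Since $\lambda N_j\le\varepsilon^2W_j$, that term can be absorbed on the left. ∎

The span subtracted in $d(K)$ is that of a new job, which is counted positively at the next level. The jobs of level 0 have span zero. Thus the job spans telescope, and $\sum_jD_j$ is at most the total span of the links in all the parts $\Sigma^K$. Each original or extra link enters a part at only one level, and all other links come from the repairs. Therefore

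$$E\sum_jD_j=O\Big(C+\varepsilon^2\Lambda+E\sum_jH_j\Big).$$

By the first claim of Lemma 13, the last term can be absorbed, so $E\sum_jD_j=O(C+\varepsilon^2\Lambda)$. Lemmas 11 and 13 now show that (3) is $O(\varepsilon C+\varepsilon^2\Lambda)$. Taking the expectation over $S$ and using Lemma 9, we obtain the following.

**Theorem 14.** *For fixed $h$ and $\varepsilon$, on $K_h$-minor-free instances with independent activation and $p_1=1$, the algorithm runs in polynomial time and returns a tour of expected objective value at most $(1+O(\varepsilon))OPT$.*

### 2.4 General Case

We now remove the assumption that some client is always active. Let $\mu$ be the mass of $N$.

Suppose first that $\mu\ge1/\varepsilon$. Let $e_z$ be the expected distance from client $z$ to the next other active client on $\tau^*$, counted as zero if there is none. Then $\sum_zp_ze_z=OPT$, so some $z$ has $e_z\le\varepsilon OPT$. Raising $p_z$ to 1 increases the value of $\tau^*$ by at most $2e_z$. We apply Theorem 14 for every choice of $z$, evaluate the resulting tours by (1) with the original probabilities, and keep the best. Fact 1 gives the guarantee.

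Now suppose that $\mu<1/\varepsilon$. Choose a client $z$ that minimizes $\Psi=\sum_up_uc(z,u)$. Every tour of a nonempty set $A$ has length at least $|A|^{-2}\sum_{u,v\in A}c(u,v)$. Conditioning on $u,v\in A$ and using Jensen's inequality gives

$$OPT\ge\frac{\sum_{u,v}p_up_vc(u,v)}{(\mu+2)^2}\ge\frac{\mu\Psi}{(\mu+2)^2}.\tag{4}$$

If $\mu\le\varepsilon$, any tour will do. All tours have the same length when $|A|\le3$. Since $c(\tau_A)\le2\sum_{u\in A}c(z,u)$, the larger sets contribute at most $2\mu^3\Psi=O(\varepsilon)OPT$.

If $\varepsilon<\mu<1/\varepsilon$, then by (4) an additive error of $O(\varepsilon^2\Psi)$ suffices. Let $F$ be the set of clients farther than $\Psi/\varepsilon^2$ from $z$. Its mass is at most $\varepsilon^2$. For every tour $\tau$ and every $A$,

$$\Big|\,c(\tau_A)-c(\tau_{A\setminus F})-2\cdot\mathbb 1(|A|\ge2)\sum_{u\in A\cap F}c(z,u)\Big|\le4\sum_{u\in A\cap F}\ \sum_{v\in A\setminus\{u\}}c(z,v).$$

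When $|A\cap F|=1$, this is the triangle inequality for inserting one point. When $|A\cap F|\ge2$, both $c(\tau_A)$ and the total subtracted from it lie between 0 and $2\sum_{v\in A}c(z,v)$, which is at most the right-hand side.

The right-hand side has expectation $O(\varepsilon^2\Psi)$, so it suffices to order $N\setminus F$. Apply Lemma 7 to these clients in the unit $\Psi$, with $V=R=\{z\}$, $L=2/\varepsilon^2$ and $\delta=\varepsilon^3$. Its proof applies unchanged to a cyclic order in place of a link. The number of packets is bounded, so we try all their cyclic orders, expand the best, and insert $F$ arbitrarily. The expected loss is $O(\varepsilon^2\Psi)$.

Rescaling $\varepsilon$ gives our main result.

**Theorem 15.** *For every fixed $h$ and $\varepsilon>0$, there is a randomized polynomial-time algorithm for the* a priori *TSP with independent activation, in the shortest-path metric of an undirected edge-weighted $K_h$-minor-free graph, whose tour has expected objective value at most $(1+\varepsilon)OPT$. In particular, this holds for planar graphs.*

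## 3 Conclusions

Theorem 15 covers every minor-closed class except the class of all graphs. That class contains the metric TSP, which is APX-hard [19] and so has no randomized polynomial-time approximation scheme unless NP = RP. Among minor-closed classes, independent activation therefore does not change where such schemes exist.

The excluded minor is used only in Section 2.2. The reduction in Section 2.3 is valid for every graph metric, so it would extend to any other class for which Proposition 6 can be proved.

The exponent of our running time grows very quickly with $h$ and $1/\varepsilon$, and the algorithm is randomized. We leave open whether there is a deterministic scheme whose exponent does not depend on $\varepsilon$. Independence is used in both the sampling and the packet arguments, and we make no claim for correlated activation.
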